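# Sharp bounds for class probabilities between covariate shift and prior probability shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** What can be said about the class distribution of an unlabelled test set if the type of dataset shift is unknown? The two standard estimates are the average of the classifier's probabilities (the covariate shift estimate) and the maximum likelihood (ML) mixture weights. Tasche (2014) showed that, with two classes, the first lies between the training prior and the second. He suggested reading the two estimates as a range of outcomes. We give conditions under which this range contains the truth, and we show that the resulting bounds are exact. The default rates compatible with a monotone shift fill precisely the interval between the two estimates. For any number of classes, we determine all class distributions compatible with a family of shifts driven by hidden features. They form a convex set inside an ellipsoid which has the two estimates at the ends of a diameter. This rests on a complete multi-class version of Tasche's comparison, in the form of a single linear matrix inequality.

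## 1 Introduction

ML estimation of the weights of known mixture components is a classical way to estimate class probabilities from unlabelled data [15, 17]. It is justified under prior probability shift [8]. Averaging the classifier's output is justified under covariate shift. Tasche [19] observed that an ML estimate with positive weights fits the test features exactly if only the *ratios* of the class densities are held fixed. Covariate shift also fits exactly, so the data cannot choose between the two estimates. Later work has studied further invariance assumptions that lead to point estimates [20, 21].

Two questions remain from [19]. Its comparison of the estimates is confined to two classes. Moreover, the comparison says nothing about the position of the *true* class probabilities. This note answers both questions. The answer to the second is a counterpart of Frisch's bounds [7], in which direct and reverse regression enclose a coefficient that is not identified.

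In Section 2, we characterise all possible triples of training prior, covariate shift estimate and ML estimate. In Section 3, we derive sharp multi-class bounds for the true class probabilities. In Section 4, we show that the two estimates enclose default and loss rates under monotone shift. Section 5 gives closed-form bounds for cost quantification, and Section 6 concludes. The closest earlier results are discussed next to the theorems they concern.

## 2 The exact range of the covariate shift estimate

Write $\Delta$ for the probability simplex in $\mathbb R^k$, $e_1,\dots,e_k$ for its vertices, and $x_+=\max(x,0)$.

**Assumption 1.** The training distribution $\mathrm P_0$ is a law of features $X$ and a class $Y\in\{1,\dots,k\}$, with $p_i=\mathrm P_0[Y=i]>0$. The classifier $\eta=\eta(X)\in\Delta$ is a fixed version of $(\mathrm P_0[Y=i\mid X])_i$. Of the test distribution $\mathrm P_1$, only the law of $X$ is known.

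The *covariate shift estimate* is $c=\mathrm E_1[\eta]$. A vector $q\in\Delta$ is an *ML estimate* if the weights $w_i=q_i/p_i$ satisfy $w\cdot\eta>0$ $\mathrm P_1$-a.s. and

$$\mathrm E_1\Big[\frac{\eta_i}{w\cdot\eta}\Big]\le p_i,\qquad i=1,\dots,k.\tag{1}$$

These are the Kuhn–Tucker conditions for maximising $\mathrm E_1[\log(w\cdot\eta)]$. Multiplying by $w_i$ and summing shows that equality holds whenever $q_i>0$.

**Problem.** *Which triples $(p,c,q)$ can occur?*

For $k=2$, $c$ lies between $p$ and $q$ [19]. Lemma 1 below reduces the general problem to one about expected posteriors under two different priors. In that form it has been studied in economics:

- Doval and Smolin [3] describe the possible values by means of completely positive matrices, a cone for which no efficient membership test is known.
- Saeedi and Shourideh [18] give a majorisation criterion for the case where $c/p$ and $w$ are ordered alike.
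- Rayo and Segal [16] maximise linear functions of $c$ and show that it suffices to pool two classes at a time. We use their pooling idea. See [4] for a duality theory of their problem.

For $a\in\mathbb R^k$ and $u\in\Delta$, put $d_{ij}=\sqrt{((a_i-a_j)(w_j-w_i))_+}$ and

$$V_a(u)=\min\Big\{\sum_i u_is_i^2:\ s\ge0,\ \ s_i+s_j\ge d_{ij}\text{ for all }i<j\Big\}.\tag{2}$$

The minimum can be restricted to $s_i\le\max d_{jl}$. Hence it is attained and continuous in $u$.

**Theorem 1.** *Let $p,q\in\Delta$ with all $p_i>0$, and let $w_i=q_i/p_i$. The following statements about $c\in\mathbb R^k$ are equivalent.*

*a) There is a problem as in Assumption 1 with training prior $p$, ML estimate $q$ and covariate shift estimate $c$.*

*b) There are numbers $\gamma_{ij}=\gamma_{ji}\ge0$ such that*

$$c_i=q_i+\sum_{j\ne i}\gamma_{ij}(w_j-w_i),\qquad i=1,\dots,k,\tag{3}$$

$$\sum_{i<j}\gamma_{ij}(s_i+s_j)^2\le\sum_ip_is_i^2\qquad\text{for all }s\in\mathbb R^k.\tag{4}$$

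*c) $a\cdot c\le a\cdot q+V_a(p)$ for all $a\in\mathbb R^k$.*

*Each of the bounds in c) is attained.*

For the proof, define

$$K(u)=\big\{\mathrm E[(w\cdot\beta)\beta]:\ \beta\text{ a random vector in }\Delta,\ \mathrm E[\beta]=u\big\}.$$

The first lemma is the exact fit property of [19], extended to estimates with zero weights.

**Lemma 1.** *Statement a) holds if and only if $c\in K(p)$.*

*Proof.* Assume a), and let $\varepsilon_i\ge0$ be the slack in (1), so that $w_i\varepsilon_i=0$. Define a measure on $\Delta$ by

$$\nu(B)=\mathrm E_1\Big[\frac{\mathbf 1_B(\eta)}{w\cdot\eta}\Big]+\sum_i\varepsilon_i\mathbf 1_B(e_i).\tag{5}$$

Then $\int\beta\,d\nu=p$, so $\nu$ is a probability measure. Moreover, $\int(w\cdot\beta)\beta\,d\nu=\mathrm E_1[\eta]=c$.

Conversely, let $\mathrm E[\beta]=p$. Take $X=\eta=\beta$, and give $X$ the density $w\cdot\beta$ under $\mathrm P_1$ relative to $\mathrm P_0$. Then (1) holds and $c=\mathrm E[(w\cdot\beta)\beta]$. ∎

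**Lemma 2.** *Let $u\in\Delta$. Consider the vectors $c$ that satisfy b), and those that satisfy c), with $p_i$ replaced by $u_i$ and $q_i$ by $w_iu_i$. Both sets equal $K(u)$, and*

$$\max_{v\in K(u)}a\cdot v=\sum_ia_iw_iu_i+V_a(u).\tag{6}$$

*Proof.* *Step 1: elements of $K(u)$ satisfy b).* Fix $\beta\in\Delta$. Put $m=w\cdot\beta$ and

$$D=\sum_j\beta_j(w_j-m)_+=\sum_i\beta_i(m-w_i)_+.$$

If $D>0$ and $w_i<m<w_j$, let

$$\gamma_{ij}(\beta)=\gamma_{ji}(\beta)=\frac{\beta_i\beta_j}{D}\,\frac{(m-w_i)(w_j-m)}{w_j-w_i}.$$

All other entries are zero. By the two expressions for $D$,

$$\sum_j\gamma_{ij}(\beta)(w_j-w_i)=(m-w_i)\beta_i\qquad\text{for every }i.$$

For $w_i<m<w_j$, the Cauchy–Schwarz inequality gives

$$\frac{(m-w_i)(w_j-m)}{w_j-w_i}(s_i+s_j)^2\le(w_j-m)s_i^2+(m-w_i)s_j^2.$$

Multiplying by $\beta_i\beta_j/D$ and summing yields $\sum_{i<j}\gamma_{ij}(\beta)(s_i+s_j)^2\le\sum_i\beta_is_i^2$. Now let $\beta$ be random with mean $u$ and take $\gamma_{ij}=\mathrm E[\gamma_{ij}(\beta)]$.

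*Step 2: b) implies c).* For every $s$ that is feasible in (2),

$$a\cdot c-\sum_ia_iw_iu_i=\sum_{i<j}\gamma_{ij}(a_i-a_j)(w_j-w_i)\le\sum_{i<j}\gamma_{ij}(s_i+s_j)^2\le\sum_iu_is_i^2.$$

*Step 3: the bound is attained.* Let $s$ solve (2), with the redundant constraints $d_{ij}=0$ omitted. The constraints are linear, so there are Lagrange multipliers $\mu_{ij}=\mu_{ji}\ge0$ with two properties:

- $\mu_{ij}>0$ only if $s_i+s_j=d_{ij}>0$;
- $u_is_i\ge\sum_j\mu_{ij}$, with equality if $s_i>0$.

In particular, $\mu_{ij}>0$ implies $s_i,s_j>0$. For each pair $i<j$ with $\mu_{ij}>0$, let

$$\beta=\frac{s_je_i+s_ie_j}{s_i+s_j}\qquad\text{with probability}\quad\mu_{ij}\Big(\frac1{s_i}+\frac1{s_j}\Big).$$

For each $i$ with $s_i=0$, let $\beta=e_i$ with probability $u_i$. If $s_i>0$, then $\mathrm E[\beta_i]=\sum_j\mu_{ij}/s_i=u_i$. Hence $\mathrm E[\beta]=u$, which also shows that the probabilities sum to one.

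For $i\ne j$ we have $\mathrm E[\beta_i\beta_j]=\mu_{ij}/d_{ij}$ if $\mu_{ij}>0$, and $\mathrm E[\beta_i\beta_j]=0$ otherwise. Therefore

$$\begin{aligned}\mathrm E[(a\cdot\beta)(w\cdot\beta)]-\sum_ia_iw_iu_i&=\sum_{i<j}\mathrm E[\beta_i\beta_j](a_i-a_j)(w_j-w_i)\\&=\sum_{i<j}\mu_{ij}(s_i+s_j)=\sum_iu_is_i^2.\end{aligned}$$

This proves (6).

Finally, $K(u)$ is a slice of the convex hull of the compact set $\{(\beta,(w\cdot\beta)\beta):\beta\in\Delta\}$. It is thus compact and convex. By (6), it contains every vector that satisfies c). ∎

Theorem 1 follows from Lemma 1 and from Lemma 2 with $u=p$.

**Remark 1.**

a) The choice $a=e_i$ gives the sharp bound for one class:

$$c_i\le q_i+\min_{s\ge0}\Big\{p_is^2+\sum_{j\ne i}p_j\big(\sqrt{(w_j-w_i)_+}-s\big)_+^2\Big\}.$$

The sharp lower bound subtracts the same expression with $w_i-w_j$ in place of $w_j-w_i$. For $k=2$, the two bounds are $p_i$ and $q_i$, as in [19].

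b) For $k\ge3$, the class-by-class comparison fails badly. Let $\sum_iz_i=0$ and $w\cdot z>0$. Taking $\beta=p\pm\varepsilon z$ with equal probabilities gives $c-p=\varepsilon^2(w\cdot z)z$. Suppose that the $w_i$ are distinct and different from $1$. Then two of them, $w_i<w_j$, lie on the same side of $1$. With a suitable small perturbation $z$ of $e_j-e_i$, the two estimates move in opposite directions in all classes but one.

**Example 1.** Let $\eta$ take the values $(1,0,0)$, $(\frac12,\frac12,0)$ and $(0,\frac12,\frac12)$. Let their shares be $20\%,40\%,40\%$ in the training set and $10\%,42\%,48\%$ in the test set. Then

$$p=(0.40,0.40,0.20),\qquad c=(0.31,0.45,0.24),\qquad q=(0.20,0.64,0.16).$$

For this $p$ and $q$, Remark 1 a) gives the range $[0.12,\,4/15]$ for $c_3$.

For ordered classes the answer is simpler. Write $u\le_{\rm lr}u'$ if $u_iu'_j\ge u_ju'_i$ for all $i<j$. Write $u\le_{\rm st}u'$ if $\sum_{i>j}u_i\le\sum_{i>j}u'_i$ for all $j$. Call a classifier *ordered* if any two of its values are comparable in $\le_{\rm lr}$.

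**Theorem 2.** *Suppose that $0<w_1\le\dots\le w_k$. Then $c\in\Delta$ occurs with an ordered classifier if and only if*

$$p\le_{\rm lr}c\le_{\rm st}q.$$

*Every such $c$ occurs with normal class densities of equal variance, if infinite gaps between the means are allowed.*

Necessity is close to the theorem of Kartik, Lee and Suen [10]. Sufficiency strengthens the criterion of [18], where the classifier need not be ordered.

*Proof.* Summing (3) over $i>j$ gives $c\le_{\rm st}q$. Let $\beta,\beta'$ be independent with law (5), in which all $\varepsilon_i$ vanish. For $i<j$,

$$c_jp_i-c_ip_j=\tfrac12\mathrm E\big[(w\cdot\beta-w\cdot\beta')(\beta_j\beta'_i-\beta_i\beta'_j)\big].$$

Since $\beta$ and $\beta'$ are comparable, the product is nonnegative. Hence $p\le_{\rm lr}c$.

For the converse, let $c^*$ satisfy the inequalities and put $v_i^*=c_i^*/p_i$. Give class $i$ the law $N(\theta_i,1)$, with gaps $g_j=\theta_{j+1}-\theta_j\in[0,\infty]$. An infinite gap $g_j$ means that the features reveal whether $Y>j$. Let the test set be the mixture with weights $q$. The classifier is ordered, and $v_i=c_i/p_i$ equals

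$$v_i(g)=\mathrm E\Big[\frac{\sum_lq_l\,\varphi(N+\theta_i-\theta_l)}{\sum_lp_l\,\varphi(N+\theta_i-\theta_l)}\Big].$$

Here $N$ is standard normal with density $\varphi$, and $\varphi(\pm\infty)=0$. By dominated convergence, $v$ is continuous on the cube $[0,\infty]^{k-1}$.

Put $D_j=v_{j+1}-v_j\ge0$ and $T_j=\sum_{i>j}p_i(w_i-v_i)\ge0$. Define $D_j^*,T_j^*\ge0$ in the same way from $v^*$. We have $D_j=0$ if $g_j=0$, and $T_j=0$ if $g_j=\infty$. Thus $D_jT_j^*-D_j^*T_j$ is nonpositive on the face $g_j=0$ and nonnegative on the opposite face. By the Poincaré–Miranda theorem [14], these $k-1$ functions have a common zero.

At this zero, $(D_j,T_j)$ and $(D_j^*,T_j^*)$ are proportional nonnegative vectors. Summation by parts gives

$$\sum_ip_i(v_i-v_i^*)^2=-\sum_j(D_j-D_j^*)(T_j-T_j^*)\le0.$$

Hence $v=v^*$. ∎

## 3 Application to quantification problems with hidden features

We now turn to the true class probabilities $t_i=\mathrm P_1[Y=i]$. In this section, $q$ is an ML estimate with positive components. For $u\in\Delta$, let $u^w_i=w_iu_i/(w\cdot u)$ denote the usual recalibration [17].

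**Assumption 2 (intermediate shift).** There are hidden features $Z$ and a $\Delta$-valued function $\pi=\pi(X,Z)$ such that

$$\pi_i=\mathrm P_0[Y=i\mid X,Z]=\mathrm P_1[Y=i\mid X,Z]\qquad\text{and}\qquad\mathrm E_1[\pi^w\mid X]=\eta^w.$$

The first condition is covariate shift for the complete features. The second says that a user of the ML method who learned $Z$ would not revise the forecast for any cell $X=x$.

Covariate shift is the case of constant $Z$. The identical density ratios of [19], which include prior probability shift, give the case $Z=Y$. Proposition 1 below supplies a structural model between these extremes.

**Theorem 3.** *Fix the training distribution and the test distribution of the features.*

*a) A vector $t$ is the true class distribution under some intermediate shift if and only if*

$$a\cdot t\le a\cdot q+\mathrm E_1\Big[\frac{V_a(\eta)}{w\cdot\eta}\Big]\qquad\text{for all }a\in\mathbb R^k.\tag{7}$$

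*Each of these bounds is attained.*

*b) Let $S=\mathrm E_1[(\operatorname{diag}\eta-\eta\eta^\top)/(w\cdot\eta)]$. Then $Sw=q-c$, and every such $t$ satisfies*

$$\Big|a\cdot t-a\cdot\frac{c+q}2\Big|\le\frac12\sqrt{(a^\top Sa)(w^\top Sw)}\qquad\text{for all }a\in\mathbb R^k.\tag{8}$$

*Thus $t$ lies in an ellipsoid with opposite points $c$ and $q$, both of which are possible values. For $k=2$, the possible values form the segment from $c$ to $q$.*

*Proof.* Let $\mathcal M$ be the set of laws of pairs $(u,\beta)$ in $\Delta\times\Delta$ such that $u$ has law (5) and $\mathrm E[\beta\mid u]=u$. This set is convex and weakly compact. Hence

$$\mathcal T=\Big\{\int(w\cdot\beta)\beta\,d\Lambda:\ \Lambda\in\mathcal M\Big\}$$

is convex and compact. We first show that $\mathcal T$ is the set of possible $t$.

Under Assumption 2,

$$\mathrm E_1\Big[\frac{\pi}{w\cdot\pi}\,\Big|\,X\Big]=\frac{\eta}{w\cdot\eta}.\tag{9}$$

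Let $\widetilde{\mathrm P}$ have density $1/(w\cdot\pi)$ relative to $\mathrm P_1$. Summing the coordinates of (9) shows that its density on $\sigma(X)$ is $1/(w\cdot\eta)$. Hence $\widetilde{\mathrm P}$ is a probability measure under which $\eta$ has law (5). By (9), $\widetilde{\mathrm E}[\pi\mid X]=\eta$. It follows that

$$t=\mathrm E_1[\pi]=\widetilde{\mathrm E}[(w\cdot\pi)\pi]\in\mathcal T.$$

Conversely, disintegrate $\Lambda\in\mathcal M$ into laws $\Lambda_u$ with mean $u$. On the exceptional null set, let $\Lambda_u$ be the point mass at $u$. Given $X$, draw $Z=\pi$

- from $\Lambda_\eta(d\beta)$ under $\mathrm P_0$,
- from $(w\cdot\beta)\Lambda_\eta(d\beta)/(w\cdot\eta)$ under $\mathrm P_1$.

In both cases, draw $Y$ from $\pi$. This reproduces the training distribution, satisfies (9), and gives $t=\int(w\cdot\beta)\beta\,d\Lambda$.

Next we compute $\max_{t\in\mathcal T}a\cdot t$. Applying (6) to each $\Lambda_u$ and integrating with respect to (5) gives (7). Now consider the pairs $(u,\Lambda_u)$ for which the maximum in (6) is attained. Since $V_a$ is continuous, they form a compact set, and this set has a nonempty section for every $u$. It therefore has a Borel selection [11], which attains (7). As $\mathcal T$ is compact and convex, this proves a).

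For b), define the positive semidefinite matrices

$$S_1=\widetilde{\mathrm E}[(\pi-\eta)(\pi-\eta)^\top],\qquad S_2=\widetilde{\mathrm E}[\operatorname{diag}\pi-\pi\pi^\top].$$

They satisfy $S_1+S_2=S$, $S_1w=t-c$ and $S_2w=q-t$. Two applications of the Cauchy–Schwarz inequality give

$$|a^\top(S_1-S_2)w|\le\sum_{l=1}^2\sqrt{(a^\top S_la)(w^\top S_lw)}\le\sqrt{(a^\top Sa)(w^\top Sw)}.$$

This is (8). The choices $\pi=\eta$ and $\pi=e_Y$ give $c$ and $q$. For $k=2$, the ellipsoid is the segment between them. ∎

The last step is the argument for matrix-weighted averages of Chamberlain and Leamer [2]. Part a) is more precise than b). It bounds any expected cost $a\cdot t$ by solving one quadratic programme in $k$ variables for each value of the classifier.

Alabdulmohsin et al. [1] study shifts in a hidden class and obtain identification from additional proxy variables. The next result gives bounds without such variables. It covers, for instance, prior probability shift in a true class $Z$ of which $Y$ is a noisy record, with an unknown error matrix.

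**Proposition 1.** *Let $Z$ take at most $k$ values, and let $X$ and $Y$ be independent given $Z$ under $\mathrm P_0$. Suppose that*

$$\frac{d\mathrm P_1}{d\mathrm P_0}=\xi(X)\,\omega(Z),\qquad\xi,\omega\ge0,\qquad\mathrm E_0[\xi(X)\mid Z]=1.$$

*Suppose also that $b\cdot\eta=0$ $\mathrm P_1$-a.s. only for $b=0$. Then the shift is intermediate, so that (7) and (8) hold.*

For $\xi=1$, this is an arbitrary change in the distribution of $Z$. A general $\xi$ keeps only the density ratios of the hidden classes fixed.

*Proof.* The vector $\pi=(\mathrm P_0[Y=i\mid X,Z])_i$ depends on $Z$ only. It is also the conditional law of $Y$ under $\mathrm P_1$, because the density does not involve $Y$.

Since $\eta=\mathrm E_0[\pi\mid X]$, the last hypothesis forces the at most $k$ values of $\pi$ to form a basis of $\mathbb R^k$. Hence $\omega=b\cdot\pi$ for some $b\in\mathbb R^k$. The density of the features is then $\xi\,(b\cdot\eta)$. Moreover,

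$$b\cdot p=\mathrm E_0[\omega]=1,\qquad\mathrm E_0[\xi\eta]=\mathrm E_0[\xi\pi]=p.$$

Put $\rho=(b\cdot\eta)/(w\cdot\eta)$, which is positive $\mathrm P_1$-a.s. Equality in (1) gives $\mathrm E_1[\rho]=b\cdot p=1$. On the other hand, $\mathrm E_1[1/\rho]\le\mathrm E_0[\xi\,(w\cdot\eta)]=1$. As $\rho+1/\rho\ge2$, it follows that $\rho=1$ a.s. Hence $b=w$, and Bayes' formula gives (9). ∎

**Remark 2.** The proposition fails with $k+1$ hidden classes. Suppose that the class densities satisfy $f_1\ge\varepsilon f_2$ for some $\varepsilon\in(0,1)$. Split class 1 into two hidden classes with densities $f_2$ and $(f_1-\varepsilon f_2)/(1-\varepsilon)$. Moving probability from class 2 to the first of them changes $t$. The law of $X$ stays the same, so that $c=q=p$.

## 4 Default and loss rates under monotone shift

If the shift has a direction, the hidden variables may be continuous and of any finite dimension.

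In this section, $Y\in[0,1]$ is a default indicator or a loss rate. We use the scalar notation

$$\eta=\mathrm E_0[Y\mid X],\qquad p=\mathrm E_0[Y]\in(0,1),\qquad c=\mathrm E_1[\eta],\qquad t=\mathrm E_1[Y],$$

and we assume that $\mathrm P_1[\eta=p]<1$. Put

$$\lambda_r(u)=r\,\frac up+(1-r)\,\frac{1-u}{1-p}.$$

The ML estimate $q$ is the maximiser on $[0,1]$ of the strictly concave function $r\mapsto\mathrm E_1[\log\lambda_r(\eta)]$. For loss rates, this is the estimate proposed in Section 5 of [19].

A density $f$ on $\mathbb R^n$, relative to a product of $\sigma$-finite measures, is $\mathrm{MTP}_2$ if $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$ for all $x,y$. This property is clearly preserved when some coordinates are fixed. It is also preserved when $f$ is multiplied by a nonnegative function of one coordinate. We use two known facts about a vector $U$ with such a density [9, 12]:

- **(F1)** Nondecreasing functions of $U$ have nonnegative covariance, if one is bounded and the other integrable.
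- **(F2)** The conditional expectation of a bounded nondecreasing function of $U$, given a subvector, has a nondecreasing version.

**Assumption 3 (monotone shift).** There are a probability measure $\mathrm P_*$ and a random vector $U$ with the following properties.

- Under $\mathrm P_*$, the vector $U$ has an $\mathrm{MTP}_2$ density, and $Y$ is a nondecreasing function of one of its coordinates.
- $\mathrm E_*[Y]=p$, and $\mathrm E_*[Y\mid U_J]=\eta$ for some subvector $U_J$.
- $d\mathrm P_1/d\mathrm P_*=\omega(U)$, where $\omega$ is nondecreasing (*adverse shift*) or nonincreasing (*favourable shift*).

The basic case is $\mathrm P_*=\mathrm P_0$ and $U_J=X$. A general $\mathrm P_*$ also allows a preceding neutral change of the portfolio, that is, one which alters neither the rates by score nor the overall rate.

**Theorem 4.**

*a) Under adverse shift,*

$$p\le c\le t\le q.$$

*Under favourable shift, all three inequalities are reversed.*

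*b) Let $Y$ be binary. Fix any training distribution and any test distribution of the features for which $0<q<1$. Then the true default rates compatible with a monotone shift are exactly the numbers between $c$ and $q$.*

The closest earlier result is due to Elzayn et al. [5], who study disparities between groups whose membership is only predicted; see also [6]. They show that a probability-weighted estimator and a linear estimator enclose the truth if two average conditional covariances have the same sign. Their linear estimator corresponds to the Scaled Probability Average of [19]. Our proof of a) also rests on the signs of two kinds of conditional covariance. Here the signs follow from the model, the outer bound is the ML estimate, and exact fit makes the interval sharp.

*Proof.* a) Reversing all coordinates and replacing $Y$ by $1-Y$ interchanges the two cases. So let $\omega$ be nondecreasing.

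By (F2), $\eta$ is a nondecreasing function of $U$. By (F1), $c=\mathrm E_*[\omega\eta]\ge p$. Applying (F1) conditionally on $U_J$ gives $\mathrm E_*[\omega Y\mid U_J]\ge\mathrm E_*[\omega\mid U_J]\,\eta$. Hence $t\ge c$.

For $0<r<1$, the function $\psi_r=(\lambda_1-\lambda_0)/\lambda_r$ is bounded and increasing on $[0,1]$. The derivative of the log-likelihood at $r$ is $\mathrm E_1[\psi_r(\eta)]$. We omit the argument $\eta$ from now on.

Under each of the probability measures $Y\,d\mathrm P_*/p$ and $(1-Y)\,d\mathrm P_*/(1-p)$, the vector $U$ has an $\mathrm{MTP}_2$ density. Applying (F1) to $\omega$ and $\psi_r$ under these two measures gives

$$\mathrm E_*[Y\omega\psi_r]\ge t\,\mathrm E_*[\lambda_1\psi_r],\qquad\mathrm E_*[(1-Y)\omega\psi_r]\ge(1-t)\,\mathrm E_*[\lambda_0\psi_r].$$

Add the two inequalities and use $\mathrm E_*[\lambda_r\psi_r]=\mathrm E_*[\lambda_1-\lambda_0]=0$. The result is

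$$\mathrm E_1[\psi_r]\ge\mathrm E_*[\lambda_t\psi_r]=(t-r)\,\mathrm E_*\Big[\frac{(\lambda_1-\lambda_0)^2}{\lambda_r}\Big].\tag{10}$$

Thus the log-likelihood is nondecreasing on $(0,t)$, and $q\ge t$.

b) Define $\mathrm P_*$ by giving $X$ the density $1/\lambda_q(\eta)$ relative to its test distribution, and by $\mathrm P_*[Y=1\mid X]=\eta$. By equality in (1), $\mathrm P_*$ is a probability measure with $\mathrm E_*[Y]=p$.

The pair $U=(\eta,Y)$ has the $\mathrm{MTP}_2$ density $u^y(1-u)^{1-y}$ relative to the product of the law of $\eta$ and counting measure. For $\theta\in[0,1]$, put

$$\omega=(1-\theta)\lambda_q(\eta)+\theta\lambda_q(Y).$$

Since $\lambda_q$ is affine, $\omega$ is monotone and $\mathrm E_*[\omega\mid X]=\lambda_q(\eta)$. Hence $\omega\,d\mathrm P_*$ has the prescribed feature distribution. Its default rate is $(1-\theta)c+\theta q$. ∎

**Remark 3.**

a) In the proof of b), $\theta=0$ is covariate shift and $\theta=1$ is the shift with identical density ratios. So, for binary $Y$ and $0<q<1$, Assumption 3 contains both assumptions of [19].

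b) Suppose that the features, the outcome and any hidden variables form a binary or a nondegenerate Gaussian Markov tree. In the Gaussian case, let $Y$ be a nondecreasing function of one node. Change the signs of the nodes successively, starting next to the outcome, so that each edge factor becomes $\mathrm{MTP}_2$. Then the joint density is $\mathrm{MTP}_2$. Now change the distribution of one binary node, or the mean of one Gaussian node, and keep the conditional law of the others. This shift is monotone. Theorem 4 therefore applies without knowledge of the tree, the signs or the node that has moved. One-factor probit models with a shifting factor mean are a special case.

c) For ordered classes, the theorem applies to each indicator $\mathbf 1\{\text{class}\ge i\}$. This encloses the whole distribution function of the classes. The ML estimate must be computed separately for each such two-class problem. To see why, let the shift in Example 1 be a covariate shift. Its density takes the increasing values $0.5$, $1.05$ and $1.2$, so the shift is adverse. The true probability of class 3 is $0.24$. The two-class ML estimate is about $0.31$, whereas the three-class ML estimate is $0.16$.

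The bounds have a finite-sample version. Ming et al. [13, Theorem 3.3] proved that independent nonnegative variables $E_1,\dots,E_n$ with means at most $1$ satisfy

$$\mathrm P\Big[\sup_{0\le\theta\le1}\prod_j(1-\theta+\theta E_j)\ge x\Big]\le\frac1x,\qquad x>0.\tag{11}$$

**Corollary 1.** *Assume adverse shift. Let $\eta^{(1)},\dots,\eta^{(n)}$ be independent test scores, and let $L(r)=\prod_j\lambda_r(\eta^{(j)})$. With probability at least $1-\alpha$, the true rate $t$ satisfies both*

$$\sup_{0\le\theta\le1}\prod_j\Big(1-\theta+\theta\,\frac{\eta^{(j)}}t\Big)<\frac2\alpha\qquad\text{and}\qquad\sup_{0\le r\le t}\frac{L(r)}{L(t)}<\frac2\alpha.$$

*Proof.* Apply (11) first to $\eta^{(j)}/t$, which has mean $c/t\le1$. Then apply it to $(\lambda_0/\lambda_t)(\eta^{(j)})$, for which the product is $L((1-\theta)t)/L(t)$. If $t<1$, the mean of this variable is $1-t\,\mathrm E_1[\psi_t]\le1$ by (10). If $t=1$, then $q=1$ and the mean is at most $1$ by (1). ∎

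The first inequality gives a lower and the second an upper confidence limit for $t$.

## 5 Cost quantification for rating grades

If no neutral change is allowed, the training distribution of the scores can narrow the interval. For a finite rating scale the sharp bounds have a closed form.

Let $Y$ be binary and $X\in\{1,\dots,m\}$. Write

$$g_j=\mathrm P_0[X=j]>0,\qquad u_j=\mathrm P_0[Y=1\mid X=j],\qquad h_j=\mathrm P_1[X=j]/g_j,$$

and assume that $0<u_1<\dots<u_m<1$. We consider shifts whose density $d\mathrm P_1/d\mathrm P_0=\omega(X,Y)$ is nondecreasing in both arguments. They exist if and only if $h_1\le\dots\le h_m$, which we assume.

For $i<m$, let $L_i$ be the affine function through $(u_i,h_i)$ and $(u_{i+1},h_{i+1})$. With $\min\emptyset=\infty$, define

$$A_j=\max\big(\{0\}\cup\{L_i(0):i<j\}\big),\qquad B_j=\min\{L_i(1):j\le i<m\},$$

$$\delta_j=\min\Big(\frac{h_j-A_j}{u_j},\ \frac{B_j-h_j}{1-u_j}\Big).$$

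**Theorem 5.** *Let $C_1,\dots,C_m\ge0$ be costs. Under these shifts, the possible values of $\mathrm E_1[C_XY]$ form the interval*

$$\Big[\ \sum_jC_jg_ju_jh_j,\quad\sum_jC_jg_ju_j\big(h_j+(1-u_j)\delta_j\big)\ \Big].$$

*One and the same shift attains the upper bound for all costs.*

*Proof.* Let $\ell_j$ be the affine function with $\ell_j(y)=\omega(j,y)$ for $y=0,1$. The admissible shifts correspond to families of lines with nonnegative slopes such that

$$\ell_j(u_j)=h_j\qquad\text{and}\qquad0\le\ell_1\le\dots\le\ell_m\ \text{ on }[0,1].$$

We have $\mathrm P_1[X=j,Y=1]=g_ju_j\ell_j(1)$. The admissible families form a convex set that contains the family with all slopes zero. It is therefore enough to show that $\delta_j$ bounds the $j$-th slope and that the slopes $\delta_1,\dots,\delta_m$ are admissible together.

*Upper bound.* In an admissible family, $\ell_{i+1}$ agrees with $L_i$ at $u_{i+1}$ and is at least $L_i$ at $u_i$. Hence $\ell_{i+1}(0)\ge L_i(0)$. In the same way, $\ell_i(1)\le L_i(1)$. Since the lines are ordered, it follows that

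$$\ell_j(0)\ge A_j,\qquad\ell_j(1)\le B_j.\tag{12}$$

This says that the slope of $\ell_j$ is at most $\delta_j$.

*Admissibility.* Since $h$ is nondecreasing, $A_j\le h_j\le B_j$, and so $\delta_j\ge0$. Let $\ell_j$ be the line through $(u_j,h_j)$ with slope $\delta_j$. Then (12) holds with at least one equality. In particular, $\ell_j\ge0$ on $[0,1]$.

Fix $j<m$ and put $e=\ell_{j+1}-\ell_j$. Since $\ell_j(1)\le L_j(1)$, we have $\ell_j(u_{j+1})\le h_{j+1}$. Thus $e(u_{j+1})\ge0$. Consequently, if $e$ is nonpositive at one end of $[0,1]$, it is nonnegative at the other.

As $B_j=\min(L_j(1),B_{j+1})$, one of three cases applies to $\ell_j$:

- $\ell_j(0)=A_j$. Then $\ell_j(0)\le A_{j+1}\le\ell_{j+1}(0)$.
- $\ell_j(1)=L_j(1)$. Then $\ell_j=L_j$, and again $\ell_j(0)\le A_{j+1}\le\ell_{j+1}(0)$.
- $\ell_j(1)=B_{j+1}$. Then $e(1)\le0$.

In each case $e(0)\ge0$. As $A_{j+1}=\max(L_j(0),A_j)$, one of three cases applies to $\ell_{j+1}$:

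- $\ell_{j+1}(1)=B_{j+1}$. Then $\ell_{j+1}(1)\ge B_j\ge\ell_j(1)$.
- $\ell_{j+1}(0)=L_j(0)$. Then $\ell_{j+1}=L_j$, and again $\ell_{j+1}(1)\ge B_j\ge\ell_j(1)$.
- $\ell_{j+1}(0)=A_j$. Then $e(0)\le0$.

In each case $e(1)\ge0$. Hence $\ell_j\le\ell_{j+1}$ on $[0,1]$. ∎

**Example 2.** Consider the following fictitious portfolio.

| Grade | Share last year | Default rate last year | Share this year |
|---|---|---|---|
| 1 | 50% | 2% | 46% |
| 2 | 40% | 5% | 42% |
| 3 | 10% | 20% | 12% |

Here $p=5\%$, $c=5.42\%$ and $q\approx12.64\%$. By Theorem 4, monotone shifts give exactly the default rates from $c$ to $q$. Without a neutral change, the extremal lines in Theorem 5 all have $\ell_j(1)=2$. The range then runs from $5.42\%$ to $10\%$.

## 6 Conclusions

We have determined the exact relation between the training prior, the covariate shift estimate and the ML estimate for any number of classes. It yields sharp bounds for the true class probabilities under intermediate shift. For default rates under monotone shift, the two estimates are themselves the sharp bounds. These results justify the suggestion in [19] to compute both. They also show its limit: with three or more classes, the two estimates cannot in general be read as class-by-class bounds.

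All the results treat the classifier as calibrated on the training distribution, and Corollary 1 accounts for sampling error in the test set only. For ordered classes under monotone shift, we have bounded each tail probability separately. The joint set of possible class distributions in that model remains to be described.
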